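\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[a4paper]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\ep}{\epsilon}

\title{Sharp exponents relating the spectral gap\\ to the structured distance to ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral clustering of a graph with $n$ vertices and non-negative weights is ambiguous when the Laplacian eigenvalues $\lambda_k$ and $\lambda_{k+1}$ coincide. The structured distance to ambiguity $d_k$ is the norm of the smallest change of the edge weights that makes them coincide. It is computed by driving the gap $g_k=\lambda_{k+1}-\lambda_k$ below a tolerance, and we ask how close to ambiguity a graph with a small gap must be. For $2\le k<n$ and $\lambda_{k+1}>0$ we prove
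\[
 d_k\le C_n\,\lambda_{k+1}\,(g_k/\lambda_{k+1})^{1/(4k-5)},
\]
where the non-explicit constant $C_n$ depends only on $n$. No larger exponent is valid for all $n$, so that for $k=2$ the correct law is a cube root. If the next relative gap $g_{k+1}/\lambda_{k+1}$ is bounded below, the exponent improves to $1/(3k-4)$, and this value is attained on an explicit graph. No assumption is made on the sparsity pattern or on transversality.
\end{abstract}

\section{Introduction}

Spectral clustering splits the vertices of a weighted graph into $k$ groups by using the eigenvectors of the $k$ smallest eigenvalues of its Laplacian (see \cite{Fie,vL}). When $\lambda_k=\lambda_{k+1}$ the span of these eigenvectors is not determined, and the weights are called ambiguous. The usual indicator of the distance from this situation is the spectral gap $g_k=\lambda_{k+1}-\lambda_k$. Andreotti, Edelmann, Guglielmi and Lubich \cite{AEGL} proposed to use instead the distance to the nearest ambiguous Laplacian on the same edge set. Guglielmi and Sicilia \cite{GS} measured this distance on the weight matrix, obtaining the quantity $d_k$ studied here, and computed it through a rank-4 differential equation.

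A small distance $d_k$ forces a small gap, by Weyl's inequality. This paper is about the converse: \emph{if the gap is small, how near is the nearest ambiguous graph?} The algorithm of \cite{GS} depends on the answer, since it accepts a perturbation as ambiguous once the gap is below a tolerance. The gradient of the gap is known to be nonzero while the gap is positive \cite[Lemma 4.3]{AEGL}, but it can tend to zero together with the gap.

Existing tools answer the question only in part. A linear bound holds locally under transversality, an idea due to Arnold \cite{Arn} and Colin de Verdi\`ere \cite{CdV} which has been developed for weighted Laplacians by Catral, Fallat, Gupta and Lin \cite{CFGL}. Without such a hypothesis, the \L ojasiewicz inequality \cite{BCR} gives some H\"older bound on compact sets of weights, but general effective estimates such as \cite{KS} have exponents that are exponentially small in the number of variables. Wilkinson's tridiagonal matrices (see \cite{Wil,Nak}), which have extremely close eigenvalues and no small off-diagonal entry, also suggest that the exponent should deteriorate with the dimension $n$.

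We show that for Laplacians there is an exponent that depends only on the number of clusters $k\ge2$, and we find the best one. In units where $\lambda_{k+1}=1$, and up to a constant depending on $n$, the distance $d_k$ is at most $g_k^{1/(4k-5)}$. If $\lambda_{k+2}$ stays away from $\lambda_{k+1}$, it is at most a constant times $g_k^{1/(3k-4)}$. The second exponent is attained on a fixed graph, and the first is approached on graphs of increasing size. The proof is by contradiction and gives no explicit constants.

The idea is the following. If the gap is very small and cannot be closed, then one entry of a resolvent is very small on a whole cube of weights. A certain approximate eigenvector must then decay through many orders of magnitude. We show that each fixed amount of decay produces a new vector with Rayleigh quotient at most $\lambda_{k+1}$, and that these vectors are almost orthogonal. As in the discrete nodal domain theorem \cite{DGLS}, there is room for only $k+1$ of them.

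The paper is organized as follows. Section 2 fixes the notation and states the main inequality. Section 3 contains the resolvent estimate, and Section 4 deduces the inequality from it. Section 5 applies it to the \textit{outer iteration} of \cite{GS}. Section 6 constructs the examples that prove sharpness.

\section{Spectral gaps and distances to ambiguity}

Fix a simple undirected graph with $n$ vertices. A weight matrix $W$ is symmetric, non-negative and zero outside the edge set; it may also vanish on some edges. We identify it with the vector $w=(w_l)$ of edge weights. For an edge $l=\{i,j\}$, arbitrarily oriented, let $b_l=\one_i-\one_j$ and $\nabla_l\phi=b_l^T\phi$, where $\one_i$ is the $i$-th coordinate vector. The Laplacian is
\[
 L(w)=\operatorname{diag}(W\one)-W=\sum_l w_lb_lb_l^T,
\]
with eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. We put $g_k=\lambda_{k+1}-\lambda_k$ and $g_n=+\infty$. As in \cite{GS},
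\[
 d_k(W)=\min\{\|W'-W\|_F:\ W'\text{ is a weight matrix with }g_k(W')=0\}.
\]
We start with a crude bound, which already settles the case $k=1$.

\begin{lem}\label{lem_crude}
It holds that $d_k\le n^3\lambda_{k+1}$.
\end{lem}
\begin{proof}
We may assume $\lambda_{k+1}>0$. Set to zero all weights not exceeding $t=n^2\lambda_{k+1}$; this perturbation has norm at most $nt$. A connected unweighted graph with between $2$ and $n$ vertices has $\lambda_2\ge 2(1-\cos(\pi/n))\ge4/n^2$ \cite{Fie}. If the remaining graph had at most $k$ components, monotonicity in the weights would give $\lambda_{k+1}\ge 4t/n^2=4\lambda_{k+1}$. So it has at least $k+1$ components, and it is ambiguous.
\end{proof}

The following is the main result.

\begin{thm}\label{thm_main}
For every $n$ there is $c_n>0$ with the following property. For every graph on $n$ vertices, every $2\le k\le n-1$ and every weight matrix with $\lambda:=\lambda_{k+1}>0$,
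\begin{equation}\label{main}
 \frac{g_k}{\lambda}\ \ge\ c_n\left(\frac{d_k}{\lambda}\right)^{3k-4}\min\left\{1,\frac{d_k+g_{k+1}}{\lambda}\right\}^{k-1}.
\end{equation}
In particular, with constants depending only on their subscripts,
\begin{align}
 d_k&\le C_n\,\lambda\,(g_k/\lambda)^{1/(4k-5)},\label{main1}\\
 d_k&\le C_{n,\beta}\,\lambda\,(g_k/\lambda)^{1/(3k-4)}\qquad\text{if } g_{k+1}\ge\beta\lambda,\ \beta>0.\label{main2}
\end{align}
\end{thm}

The last two bounds follow from \eqref{main} and Lemma \ref{lem_crude}. Inequality \eqref{main} is proved in Sections 3 and 4.

\begin{rem}[Asymptotic notation]
We work with sequences of weights on a fixed graph and omit the index of the sequence. We write $a\lesssim b$ for $a=O(b)$, $a\ll b$ for $a=o(b)$, $a\asymp b$ for $a\lesssim b\lesssim a$, and $a\sim b$ for $a/b\to1$. In Sections 3 and 4 we pass to subsequences without notice, and the lemmas there hold after doing so. Thus each of the finitely many quantities and ratios under consideration has constant sign and a limit in $[-\infty,+\infty]$.
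\end{rem}

We will normalize $\lambda$ to $1$, so we write $M=M(w)=L(w)-I$. The componentwise product is denoted by $\bullet$. For a vertex set $T$, let $\partial T$ be the set of edges $(i,j)$ with $i\in T$ and $j\notin T$. Every vector $\phi$ satisfies
\begin{equation}\label{div}
 \sum_{(i,j)\in\partial T}w_{ij}(\phi_i-\phi_j)=\sum_{i\in T}(L\phi)_i=\sum_{i\in T}(\phi+M\phi)_i .
\end{equation}
Taking for $T$ a superlevel set of $\phi$, we obtain for every edge
\begin{equation}\label{flux}
 w_l|\nabla_l\phi|\le\|L\phi\|_1 .
\end{equation}
This inequality replaces an upper bound on the weights, which is not available when only $\lambda$ is normalized.

\section{A lower bound for the resolvent between two edges}

In this section the graph is connected, $e$ and $f$ are two edges, $k\ge2$, $\delta\to0$ and $0<\delta\le\rho\le1$. We are given a cube $\mathcal Q$ of positive weight vectors, with side $\asymp\delta$, on which the following hold uniformly:
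\begin{itemize}
\item[(H1)] $M$ is invertible and $N=M^{-1}=O(1/\delta)$;
\item[(H2)] $M$ has at most $k+1$ negative eigenvalues, and its positive eigenvalues are $\gtrsim\rho$;
\item[(H3)] $b_e^TNb_e$ and $b_f^TNb_f$ are negative, with absolute value $\asymp1/\delta$.
\end{itemize}
Our aim is to bound $\max_{\mathcal Q}|b_e^TNb_f|$ from below. We introduce
\[
 u=-\delta Nb_e,\qquad v=-\delta Nb_f,
\]
so that $\nabla_eu$ and $\nabla_fv$ are positive and $\|u\|\asymp\nabla_eu\asymp\|v\|\asymp\nabla_fv\asymp1$.

\subsection{Choice of a point in the cube}

\begin{lem}\label{lem_gen}
There is a point of $\mathcal Q$ at which, for all edges $l,l'$ and all vertices $i$,
\begin{equation}\label{dom}
 \delta\,|\nabla_lu|\,|(Nb_l)_i|\lesssim|u_i|,\qquad
 \delta\,|\nabla_lu|\,|\nabla_{l'}Nb_l|\lesssim|\nabla_{l'}u| .
\end{equation}
\end{lem}
\begin{proof}
Each $u_i$ and each $\nabla_{l'}u$ is a polynomial in $w$ of degree at most $n$, divided by $\det M$. Consider $\det M$ and those numerators that are not identically zero. Rescale $\mathcal Q$ to the unit cube and normalize each of these polynomials to have maximum modulus $1$. Their derivatives are then bounded. A product of nonzero polynomials is nonzero, so by compactness the maximum modulus of their product is $\gtrsim1$. At a point where it is attained, each factor is $\gtrsim1$ in modulus. In the original variables, each of these polynomials $P$ therefore satisfies $|\partial P/\partial w_l|\lesssim|P|/\delta$ at that point. The same bound follows for the quotients, and $\partial u/\partial w_l=-(\nabla_lu)Nb_l$.
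\end{proof}

For the rest of the section everything is evaluated at this point.

\subsection{From products of differences to products of values}

The next lemma is motivated by an identity. For the eigenvectors $x,y$ of $\lambda_{k+1},\lambda_k$, the gradient used in \cite{GS} has entries $\frac12\nabla_l(x+y)\nabla_l(x-y)$. If they all vanish at a double eigenvalue $\lambda$, the product rule shows that $z=(x+y)\bullet(x-y)$ satisfies $Lz=2\lambda z$. We use an approximate form of this equation to show that small products of differences force small products of values, with the loss of one factor $\delta$.

\begin{lem}\label{lem_overlap}
Let $\psi=N\sigma$, $z=u\bullet\psi$, $Z=\|z\|_\infty$ and $\gamma>0$. Suppose that
\[
 \max_l|\nabla_lu\,\nabla_l\psi|\lesssim\gamma,\qquad \|u\bullet\sigma\|_\infty\lesssim\gamma+\delta Z .
\]
Then $Z\lesssim\gamma/\delta$. Moreover, for every edge $l$ and each endpoint $i$ of $l$,
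\begin{equation}\label{alt}
 |u_i\nabla_l\psi|\lesssim\gamma\qquad\text{or}\qquad w_l|u_i\nabla_l\psi|\lesssim\gamma/\delta .
\end{equation}
\end{lem}
\begin{proof}
Let $\Omega=\{i:|z_i|\gg\gamma\}$. If the first alternative in \eqref{alt} fails for $l=\{i,j\}$, then $u_j\sim u_i$, and hence $i$ or $j$ lies in $\Omega$. So there is nothing to prove unless $Z\gg\gamma$, which we assume.

Since $\nabla_eu\asymp1$, we have $|\nabla_e\psi|\lesssim\gamma$, and $|u|\gtrsim1$ at one endpoint of $e$. Hence $|\psi|\lesssim Z$ at both endpoints. It follows that $\psi\bullet Mu$ and $u\bullet M\psi$ are $o(Z)$.

\emph{Step 1. For every edge $l$ with an endpoint $i\in\Omega$,}
\begin{equation}\label{zflux}
 w_l\big(|u_i\nabla_l\psi|+|\psi_i\nabla_lu|\big)\lesssim Z .
\end{equation}
Divide $\Omega$ into cells, putting $i$ and $j$ in the same cell when $u_i\sim u_j$ and $\psi_i\sim\psi_j$. For a cell $\mathcal C$ and $(i,j)\in\partial\mathcal C$, let $\alpha=1-u_j/u_i$ and $\beta=1-\psi_j/\psi_i$. Then $\alpha\beta=O(\gamma/|z_i|)\to0$, and exactly one of $\alpha,\beta$ tends to zero. Since $z_i-z_j=z_i(\alpha+\beta-\alpha\beta)$,
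\begin{equation}\label{jump}
 z_i-z_j\sim z_i(\alpha+\beta),\qquad |z_i-z_j|\sim|z_i|(|\alpha|+|\beta|)\gtrsim|z_i| .
\end{equation}
Write \eqref{div} on $\mathcal C$ for $u$ and for $\psi$. Multiply the first equation by the value of $\psi$ at a vertex of $\mathcal C$, the second by the value of $u$, and add. By \eqref{jump},
\begin{equation}\label{cell}
 \sum_{(i,j)\in\partial\mathcal C}w_{ij}(z_i-z_j)(1+o(1))=O(Z).
\end{equation}
Let $J$ be the maximum of $w_{ij}|z_i-z_j|$ over all edges leaving a cell. Orient a maximizing edge $(i,j)$ so that $|z_i|\ge|z_j|$. The set $T=\{p:\lim z_p/z_i\ge1\}$ is a union of cells, and by \eqref{jump} it contains $i$ but not $j$. Sum \eqref{cell} over the cells of $T$. Edges between two of these cells cancel up to $o(J)$, and the terms of $\partial T$ all have the same sign. Hence $J\le O(Z)+o(J)$, which by \eqref{jump} proves \eqref{zflux} for edges leaving a cell.

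For an edge $l$ inside a cell $\mathcal C$, inequality \eqref{flux} on the subgraph induced by $\mathcal C$ gives
\[
 w_l|\nabla_l\psi|\le\sum_{p\in\mathcal C}|(L\psi)_p|+\sum_{l'\in\partial\mathcal C}w_{l'}|\nabla_{l'}\psi| .
\]
After multiplication by $|u_i|$ the right-hand side is $O(Z)$. The same argument applies with $u$ and $\psi$ exchanged.

\emph{Step 2. There is a vertex $i_0$ with $|z_{i_0}|\asymp Z$ such that $R=\{i\in\Omega:\psi_i\sim\psi_{i_0}\}$ contains no endpoint of $e$.}

Take $i_0$ with $|z_{i_0}|=Z$, and suppose that $R$ contains an endpoint of $e$. Then $|\psi_{i_0}|\lesssim Z$, so $|u_{i_0}|\asymp1$ and $|\psi_{i_0}|\asymp Z$, and $\psi\sim\psi_{i_0}$ at both endpoints of $e$. Let $T=\{i:u_i\sim u_{i_0}\}$. On $\partial T$ we have $|\nabla_lu|\gtrsim1$, hence $|\nabla_l\psi|\lesssim\gamma$ and, by \eqref{flux}, $w_l\lesssim1$. On $T$ we have $\sigma=o(Z)$. Thus \eqref{div} gives $\sum_T\psi_i=o(Z)$. So at some vertex of $T$ the value of $\psi$ has modulus $\gtrsim Z$ and sign opposite to $\psi_{i_0}$. That vertex has the required properties.

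\emph{Step 3. Conclusion.} Write $u_0=u_{i_0}$ and $\psi_0=\psi_{i_0}$. We have $Mu=0$ on $R$, and $R$ contains the cell $\mathcal C$ of $i_0$. By Step 1 and \eqref{jump}, the edges of $\partial\mathcal C$ have bounded weights. Equation \eqref{div} for $u$ on $\mathcal C$ then yields an edge $l'=(p,p')\in\partial\mathcal C$ with $|\nabla_{l'}u|\gtrsim|u_0|$. This forces $\psi_{p'}\sim\psi_0$. So either $p'\in R$, or $p'\notin\Omega$ and $|u_{p'}|\ll|u_0|$. In both cases
\[
 \Big|\sum_{i\in R}u_i(b_{l'})_i\Big|\gtrsim|u_0| .
\]
For $\phi=Nb_{l'}$, Green's identity reads
\[
 \sum_{i\in R}u_i(b_{l'})_i=\sum_{i\in R}\big(u_i(M\phi)_i-\phi_i(Mu)_i\big)=\sum_{(i,j)\in\partial R}w_{ij}(\phi_iu_j-u_i\phi_j).
\]
We have $\phi_iu_j-u_i\phi_j=u_c(\phi_i-\phi_j)-\phi_c(u_i-u_j)$ for both $c=i$ and $c=j$. Bounding $\phi$ and its differences by \eqref{dom}, we get
\begin{equation}\label{power}
 \delta u_0^2\lesssim\sum_{(i,j)\in\partial R}w_{ij}|u_i-u_j|\min\{|u_i|,|u_j|\}.
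\end{equation}
Let $(i,j)\in\partial R$. If $\psi_j\not\sim\psi_0$, then $|u_i-u_j|\lesssim\gamma/|\psi_0|$, and $w_{ij}|u_i|\lesssim Z/|\psi_0|$ by \eqref{zflux}. If $\psi_j\sim\psi_0$, then $j\notin\Omega$, so $|u_j|\lesssim\gamma/|\psi_0|$, and $w_{ij}|u_i-u_j|\lesssim Z/|\psi_0|$ by \eqref{zflux}. Hence \eqref{power} gives $\delta u_0^2\psi_0^2\lesssim\gamma Z$, that is, $Z\lesssim\gamma/\delta$. Now \eqref{alt} follows from \eqref{zflux} and the first paragraph of the proof.
\end{proof}

\subsection{Localized responses to non-negative sources}

We next look for a non-negative source whose response is small both where $u$ is large and where $u$ is very small. We obtain it by convex separation.

\begin{lem}\label{lem_window}
Let $0<\gamma\le1$ and $\delta\le\ep\to0$. Suppose that $|u_i|\ll\delta\gamma$ at some vertex. Then there is $\sigma\ge0$ with $\one^T\sigma=1$ such that $\psi=N\sigma$ satisfies
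\[
 \|u\bullet\sigma\|_\infty\le\gamma,\qquad \max_l|\nabla_lu\,\nabla_l\psi|\le\gamma,\qquad |\psi_i|\le\frac{|u_i|}{\ep\delta^2\gamma}\quad\text{for all } i .
\]
\end{lem}
\begin{proof}
Let $Y=\{i:|u_i|\le\sqrt\ep\,\gamma\}$. This is a non-empty proper set of vertices. Suppose that no probability vector supported on $Y$ satisfies the last two conditions. These conditions say that a linear image of $\sigma$ lies in a box. Separating the image of the simplex from that box, we find vectors $a=(a_l)$ and $\tau=(\tau_i)$ with
\[
 \sum_l|a_l|\le\frac1\gamma,\qquad\sum_i|\tau_iu_i|\le\ep\delta^2\gamma,
\]
such that $\phi=\sum_la_l(\nabla_lu)Nb_l$ and $\chi=N\tau$ satisfy
\begin{equation}\label{sep}
 \phi_i+\chi_i\ge1\qquad\text{for all } i\in Y .
\end{equation}
By \eqref{dom} and the symmetry of $N$,
\[
 |\phi_i|\lesssim\frac{|u_i|}{\delta\gamma},\qquad|\nabla_l\phi|\lesssim\frac{|\nabla_lu|}{\delta\gamma},\qquad|\nabla_lu\,\nabla_l\chi|\lesssim\ep\delta\gamma .
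\]
Lemma \ref{lem_overlap}, applied to $\chi$ with parameter $\ep\delta\gamma$, gives $|u_i\chi_i|\lesssim\ep\gamma$. We draw three consequences.
\begin{itemize}
\item[(a)] On every edge, $\nabla_l\phi\,\nabla_l\chi\to0$.
\item[(b)] If $\chi_i\not\to0$, then $i$ and all its neighbours lie in $Y$, and $(M\phi)_i\to0$. Indeed $|u_i|\lesssim\ep\gamma$, so $i\in Y$. A neighbour $j\notin Y$ would have $|u_i-u_j|\gtrsim\sqrt\ep\,\gamma$, hence $\chi_i-\chi_j\to0$, hence $j\in Y$. Finally $(M\phi)_i=\sum_la_l(\nabla_lu)(b_l)_i=O(\sqrt\ep)$.
\item[(c)] If $\phi_i\not\to0$ or $i\notin Y$, then $|u_i|\gtrsim\delta\gamma$, and so $(M\chi)_i=\tau_i\to0$.
\end{itemize}

Suppose that $T=\{i\in Y:\lim\phi_i<0\}$ is non-empty. On $T$ we have $\chi_i\ge1+|\phi_i|$, so (b) and (c) apply. For $(i,j)\in\partial T$ we have $j\in Y$ and therefore $\phi_j-\phi_i\gtrsim1$. By \eqref{div},
\[
 \sum_{l\in\partial T}w_l|\nabla_l\phi|=\sum_{i\in T}|\phi_i|+o(1).
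\]
By (a), $|\nabla_l\chi|\ll|\nabla_l\phi|$ on $\partial T$. So \eqref{div} for $\chi$ gives $\sum_T\chi_i=o(\sum_T|\phi_i|)$, which is impossible. Thus $\lim\phi_i\ge0$ on $Y$. The same argument with $\phi$ and $\chi$ exchanged gives $\lim\chi_i\ge0$ on $Y$, and $\chi_i\to0$ outside $Y$ by (b).

Now let $P=\{i\in Y:\phi_i\to0\}$. It is non-empty by hypothesis, so $\partial P\neq\emptyset$ by connectedness. On $P$ we have $\lim\chi_i\ge1$, and (b) applies. Hence $\phi_j-\phi_i\gtrsim1$ for $(i,j)\in\partial P$, and \eqref{div} for $\phi$ on $P$ shows that $w_l\to0$ on $\partial P$. By (a), also $\nabla_l\chi\to0$ on $\partial P$. Equation \eqref{div} for $\chi$ on the complement of $P$, together with (c), gives
\[
 \sum_{i\notin P}\chi_i\to0 .
\]
But all these terms have non-negative limits, and the limit is at least $1$ at the outer endpoint of an edge of $\partial P$. This contradiction proves the lemma.
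\end{proof}

\subsection{Counting non-positive directions}

We can now prove the resolvent estimate.

\begin{prop}\label{prop_res}
Under (H1)--(H3), it is impossible that $\max_{\mathcal Q}|b_e^TNb_f|\ll\delta^{3k-6}\rho^{k-1}$.
\end{prop}
\begin{proof}
Suppose that this holds. Since $\delta\nabla_fNb_l=-\nabla_lv$, inequality \eqref{dom} gives
\[
 \max_l|\nabla_lu\,\nabla_lv|\lesssim|\nabla_fu|\ll\delta^{3k-5}\rho^{k-1}.
\]
Choose $\ep\ge\delta$ tending to zero so slowly that the left-hand side is at most $\ep^{2k-3}\delta^{3k-5}\rho^{k-1}$. This number equals $\gamma_{k-1}$, where we define
\[
 t_j=(\ep^2\delta^3\rho)^j,\qquad \gamma_j=\ep\delta\rho\,t_{j-1},\qquad\text{so that}\quad t_j=\ep\delta^2\gamma_j .
\]
Because $\nabla_fv\asymp1$, we have $|u|\lesssim\|u\bullet v\|_\infty+\gamma_{k-1}$ at both endpoints of $f$. So Lemma \ref{lem_overlap} applies to $v=N(-\delta b_f)$ with parameter $\gamma_{k-1}$. At a vertex where $|v|\asymp1$ it gives $|u|\lesssim\gamma_{k-1}/\delta\ll\delta\gamma_j$ for $1\le j\le k-2$. For each such $j$, Lemma \ref{lem_window} with parameter $\gamma_j$ provides $\psi^j=N\sigma^j$. Put $\psi^0=u$ and $\psi^{k-1}=v$. Then $|\psi^j|\le|u|/t_j$ componentwise for $j\le k-2$, and Lemma \ref{lem_overlap} applies to $\psi^j$ with parameter $\gamma_j$ for $j\ge1$.

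Write $\phi=\phi_+-\phi_-$ for the decomposition into positive and negative parts, and consider the $k+2$ vectors
\begin{equation}\label{tests}
 u_+,\ u_-,\qquad \psi^1_-,\ \dots,\ \psi^{k-2}_-,\qquad v_+,\ v_- .
\end{equation}
From $M\one=-\one$ we get $\one^Tu=\one^Tv=0$, and $\one^T\psi^j=-1$ for $1\le j\le k-2$. Hence each vector in \eqref{tests} has norm comparable to that of the $\psi^j$ from which it comes. Moreover $\|\psi^j\|\gtrsim1$ and $\|L\psi^j\|\lesssim\|\psi^j\|$.

\emph{Diagonal blocks.} Every vector $\phi$ satisfies $\phi_-^TM\phi_+\le0$. For $1\le j\le k-2$ this gives
\[
 (\psi_-^j)^TM\psi_-^j=(\psi_-^j)^TM\psi_+^j-(\psi_-^j)^T\sigma^j\le0 .
\]
The matrix $M'=M+(\delta/\nabla_eu)b_eb_e^T$ satisfies $M'\succeq M$ and $M'u=0$. Its quadratic form at $\alpha u_++\beta u_-$ therefore equals $(\alpha+\beta)^2u_-^TM'u_+\le0$. So $M$ is negative semidefinite on the span of $u_\pm$, and likewise on the span of $v_\pm$.

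\emph{Cross terms.} Let $i<j$, so that $\gamma_j/t_i\le\ep\delta\rho$. Lemma \ref{lem_overlap} gives $\|\psi^i\bullet\psi^j\|_\infty\lesssim\ep\rho$. For an edge $l$, apply \eqref{alt} at the endpoint $c$ where $|u|$ is larger, and use $|\nabla_l\psi^i|\le2|u_c|/t_i$. We obtain
\[
 |\nabla_l\psi^i\,\nabla_l\psi^j|\lesssim\ep\delta\rho\le\ep\rho^2\qquad\text{or}\qquad w_l|\nabla_l\psi^i\,\nabla_l\psi^j|\lesssim\ep\rho .
\]
In the first case one of the two differences is $O(\sqrt\ep\,\rho)$, and we bound $w_l$ times the other by \eqref{flux}. In both cases $w_l|\nabla_l\psi^i\nabla_l\psi^j|\ll\rho\,\|\psi^i\|\|\psi^j\|$. Taking positive or negative parts increases neither the modulus of the values nor that of the differences.

Thus, after normalization, the vectors \eqref{tests} have Gram matrix $I+o(1)$, and the matrix of the form $M$ on them is a negative semidefinite matrix plus $o(\rho)$. By the Courant--Fischer theorem, $M$ has $k+2$ eigenvalues bounded above by $o(\rho)$. This contradicts (H2).
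\end{proof}

\section{Reduction to a $2\times2$ matrix}

In this section we show that a sequence violating \eqref{main} produces the situation excluded by Proposition \ref{prop_res}.

\subsection{The Schur complement on two edges}

For distinct edges $e,f$, let $B=(b_e\ b_f)$ and $U=\ker B^T$. Let $M_U$ be the compression of $M$ to $U$. When it is invertible, we extend $M_U^{-1}$ by zero on $U^\perp$. We then take any $X_0$ with $B^TX_0=I_2$ and set
\[
 X=X_0-M_U^{-1}MX_0,\qquad H=X^TMX .
\]
These matrices do not depend on $X_0$, and $MX=BH$. With respect to the columns of $X$ and to $U$, the form $M$ is the direct sum of $H$ and $M_U$. This gives the following standard facts.
\begin{itemize}
\item[(S1)] The inertia of $M$ is the sum of those of $H$ and $M_U$. If $H$ is invertible, then $M^{-1}=M_U^{-1}+XH^{-1}X^T$ and $B^TM^{-1}B=H^{-1}$.
\item[(S2)] Adding $BDB^T$ to $M$, with $D$ symmetric, adds $D$ to $H$ and leaves $M_U$ and $X$ unchanged. In particular, a change of $w_e$ and $w_f$ only shifts the diagonal of $H$.
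\item[(S3)] Adding $\tau$ to a weight $w_l$ multiplies $\det M_U$ by $1+\kappa\tau$ and, if this is nonzero, adds $\frac{\tau}{1+\kappa\tau}pp^T$ to $H$. Here $\kappa=b_l^TM_U^{-1}b_l$ and $p=X^Tb_l$.
\end{itemize}
By \emph{tuning} we mean subtracting $H_{11}$ from $w_e$ and $H_{22}$ from $w_f$. Suppose that $M_U$ has $k-1$ negative eigenvalues. Then the $k$-th and $(k+1)$-st eigenvalues of $M-BHB^T$ vanish. Since $\|B\|^2\le3$, Weyl's inequality gives
\begin{equation}\label{tune}
 |\lambda_k-1|,\ |\lambda_{k+1}-1|\le3|H_{12}|\qquad\text{after tuning.}
\end{equation}

To select suitable edges we use the following observation.
\begin{itemize}
\item[(E)] If $\|\zeta\|=1$ and $M\zeta\to0$, then some edge has $w_l\gtrsim1$ and $|\nabla_l\zeta|\gtrsim1$.
\end{itemize}
Indeed $\sum_lw_l(\nabla_l\zeta)^2\to1$, while $|\nabla_l\zeta|\lesssim1$ and, by \eqref{flux}, $w_l|\nabla_l\zeta|\lesssim1$.

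\begin{lem}\label{lem_pair}
Let $g\to0$ and $\lambda_k,\lambda_{k+1}=1+O(g)$. Suppose that all other eigenvalues are at distance $\gtrsim\eta$ from $1$, where $\eta\gg g$. Then there are edges $e,f$ with $w_e,w_f\gtrsim1$ such that $M_U$ is invertible with $k-1$ negative eigenvalues, $M_U^{-1}=O(1/\eta)$, $X=O(1)$ and $H=O(g)$.
\end{lem}
\begin{proof}
Let $V$ be the span of the eigenvectors of $\lambda_k$ and $\lambda_{k+1}$. Apply (E) to a unit vector of $V$ to obtain $e$, and then to a unit vector of $V$ with $\nabla_e\zeta=0$ to obtain $f$. The restriction of $B^T$ to $V$ has a bounded inverse. So we can take $X_0=O(1)$ with columns in $V$, and $MX_0=O(g)$.

The orthogonal projection $P$ onto $V^\perp$ maps $U$ bijectively onto $V^\perp$, with bounded inverse $I-X_0B^T$. Also $\phi^TM\phi=(P\phi)^TM(P\phi)+O(g)\|\phi\|^2$. Since $g\ll\eta$, this proves the claims on $M_U$. Finally $X=X_0+O(g/\eta)$ and $H=X^TMX_0=O(g)$.
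\end{proof}

\subsection{Isolating the two eigenvalues}

Suppose that \eqref{main} fails for some $n$. There are finitely many graphs and indices $k$, so we may fix both. By homogeneity there is a sequence $w^0$ with $\lambda_{k+1}=1$ for which $d=d_k$, $g=g_k$ and $g'=g_{k+1}$ satisfy
\[
 0<g\ll d^{3k-4}\min\{1,d+g'\}^{k-1}.
\]
By Lemma \ref{lem_crude}, $d\lesssim1$. Choose $\delta>0$ such that $\delta/d\to0$ sufficiently slowly, and put $\rho=\max\{\delta,\min\{1,g'\}\}$. Then $\delta\to0$,
\begin{equation}\label{small}
 g\ll\delta^{3k-4}\rho^{k-1}\ll\delta,
\end{equation}
and
\begin{equation}\label{noamb}
 \text{no non-negative weights } w^0+O(\delta)\text{ are ambiguous.}
\end{equation}
Call a sequence of non-negative weights $w=w^0+O(\delta)$ \emph{close} if $\lambda_k(w)$ and $\lambda_{k+1}(w)$ are $1+O(g)$. Let $r(w)\ge2$ be the number of its eigenvalues that equal $1+o(\delta)$. The other eigenvalues are at distance $\gtrsim\delta$ from $1$.

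\begin{lem}\label{lem_iso}
There is a close sequence with $r(w)=2$.
\end{lem}
\begin{proof}
The sequence $w^0$ is close, so it suffices to decrease $r(w)$ when $r(w)\ge3$. Let $V_r$ be the span of the eigenvectors counted by $r(w)$. For every small fixed $\theta>0$, we will find a close sequence $w'$ and a unit vector $\zeta\in V_r$ such that $M'=M(w')$ eventually satisfies
\begin{equation}\label{push}
 \|M'-M\|\le C\theta\delta,\qquad|\zeta^T(M'-M)\zeta|\ge c\,\theta\delta,
\end{equation}
with $c,C>0$ independent of $\theta$.

This is enough. For small $\theta$, Weyl's inequality keeps the other eigenvalues at distance at least $c_0\delta$ from $1$, with $c_0>0$ independent of $\theta$. Thus $r(w')\le r(w)$. Suppose that equality holds, and let $\Pi'$ be the spectral projector of $M'$ for the eigenvalues counted by $r(w')$. Then $\|\zeta-\Pi'\zeta\|\le\|M'\zeta\|/(c_0\delta)=O(\theta)$. Moreover $\zeta^T(M'-M)\Pi'\zeta=o(\delta)$, since both $M'\Pi'$ and $M\zeta$ are $o(\delta)$. So $\zeta^T(M'-M)\zeta=O(\theta^2\delta)$, which contradicts \eqref{push} for small $\theta$.

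\emph{Case 1: $\lambda_{k+2}=1+O(g)$ or $\lambda_{k-1}=1+O(g)$.} Take any unit $\zeta\in V_r$ and an edge $l$ given by (E). Add $\theta\delta$ to $w_l$ in the first situation, and subtract it in the second. The new weights are close by rank-one interlacing, and \eqref{push} holds.

\emph{Case 2: all eigenvalues other than $\lambda_k,\lambda_{k+1}$ are at distance $\gg g$ from $1$.} Take $e,f$ from Lemma \ref{lem_pair}. Since $r(w)\ge3$, there is a unit $\zeta\in V_r$ with $B^T\zeta=0$. Take $l$ from (E) and $\kappa,p$ from (S3). Choose $\tau_1=\pm\theta\delta$ with $\kappa\tau_1\ge0$, and put $\vartheta_1=\tau_1/(1+\kappa\tau_1)$.

For $|\vartheta|\le|\vartheta_1|$, the number $\tau=\vartheta/(1-\kappa\vartheta)$ satisfies $|\tau|\le\theta\delta$ and $1+\kappa\tau>0$. Adding $\tau$ to $w_l$ thus preserves the inertia of $M_U$ and replaces $H$ by $H+\vartheta pp^T=O(\delta)$. The off-diagonal entry of this matrix cannot vanish: since $w_e,w_f,w_l\gtrsim1$, tuning would contradict \eqref{noamb}. It follows that
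\[
 |\vartheta_1p_1p_2|\le|H_{12}|=O(g).
\]
Define $w'$ by adding $\tau_1$ to $w_l$ and then tuning. It is close by \eqref{tune}. Tuning changes $w_e,w_f$ by $O(\theta\delta)+O(g)$ and does not affect $\zeta^TM\zeta$, so \eqref{push} holds.
\end{proof}

\subsection{Proof of the main inequality}

\begin{proof}[Proof of Theorem \ref{thm_main}]
We continue the argument by contradiction. Take $w$ from Lemma \ref{lem_iso}, and $e,f$ from Lemma \ref{lem_pair} with $\eta=\delta$. Fix a small $\theta>0$. For $\|w'-w\|_\infty\le\theta\delta$, the matrix $M_U(w')$ has $k-1$ negative eigenvalues, inverse $O(1/\delta)$, and determinant within a constant factor of $\det M_U(w)$. Taking $X_0=X(w)$, we have $M(w')X_0=O(\delta)$. Hence $X(w')=O(1)$ and $H(w')=O(\delta)$.

Consider the box of non-negative weights
\[
 \mathcal B=\big\{w':\ |w_l'-w_l|\le\min\{w_l,\theta\delta\}\ \text{ for all } l\big\}.
\]
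By \eqref{tune} and \eqref{noamb}, $H_{12}$ has no zero on $\mathcal B$. The function $H_{12}\det M_U$ is, up to sign, a minor of the form $M(w')$ in a fixed basis. Each weight enters through a matrix of rank one, so this function is affine in each weight separately. Its value at the centre $w$ is therefore the mean of its values at the corners of $\mathcal B$, and its maximum modulus is attained at a corner. The corner values all have the same sign, so
\begin{equation}\label{harnack}
 0<|H_{12}(w')|\lesssim|H_{12}(w)|\lesssim g\qquad\text{uniformly on }\mathcal B .
\end{equation}

Set to zero the weights with $w_l\ll\delta$ and delete those edges. The remaining weights are $\gtrsim\delta$, so the corresponding face of $\mathcal B$ contains a cube of positive weights with side $\asymp\delta$. Translate this cube by $-C\delta$ in the coordinates $e$ and $f$, and call the result $\mathcal Q$. By (S2), the bound \eqref{harnack} still holds on $\mathcal Q$. For a large fixed $C$ we also have $H\preceq-\delta I$ and $H=O(\delta)$ there.

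By (S1), on $\mathcal Q$ the matrix $M$ has $k+1$ negative eigenvalues, (H1) and (H3) hold, and
\[
 0<|b_e^TNb_f|=\frac{|H_{12}|}{\det H}\lesssim\frac g{\delta^2}\ll\delta^{3k-6}\rho^{k-1}.
\]
The positive eigenvalues of $M$ are $\gtrsim\delta$ by (H1), and at least $g'-O(\delta)$ by Weyl's inequality. So they are $\gtrsim\rho$, and (H2) holds. Since $b_e^TNb_f\ne0$, the edges $e$ and $f$ lie in the same connected component. All these properties pass to that component, and this contradicts Proposition \ref{prop_res}.
\end{proof}

\section{The tolerance in the \textit{outer iteration}}

The \textit{outer iteration} of \cite{GS} treats $\|\Delta\|_F$ as an upper bound for $d_k(W)$ when the gap of $W+\Delta$ is below a tolerance. Theorem \ref{thm_main} bounds the error of this step.

\begin{cor}\label{cor_tol}
Let $2\le k<n$, and let $W$ and $W+\Delta$ be weight matrices on the same graph, with $g_k(W+\Delta)\le\mathrm{tol}$. Then, with $\alpha=1/(4k-5)$,
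\[
 d_k(W)\le\|\Delta\|_F+C_n\,\lambda_{k+1}(W+\Delta)^{1-\alpha}\,\mathrm{tol}^{\alpha}.
\]
\end{cor}
\begin{proof}
We have $d_k(W)\le\|\Delta\|_F+d_k(W+\Delta)$. The last term vanishes if $\lambda_{k+1}(W+\Delta)=0$, and is bounded by \eqref{main1} otherwise.
\end{proof}

The examples of the next section, with $\Delta=0$, show that no larger $\alpha$ works for all $n$. In this worst-case sense, each additional digit in the upper bound for $d_k$ costs $4k-5$ digits in the tolerance.

\begin{rem}
The constant must depend on $n$. A path with positive weights has simple spectrum, so the unweighted path has $d_k\ge\sqrt2$, while $\lambda_{k+1}\le\pi^2k^2/n^2$.
\end{rem}

\section{Extremal examples}

Both families of examples are chains of $k-1$ copies of a block that transmits very little between two vertices. In this section the asymptotic notation refers to $\delta\to0$, and $\Gamma(w,s)=(L(w)-sI)^{-1}$.

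\subsection{Chains of blocks}

\begin{defn}
Let $0<\kappa\ll\delta$. A \emph{block with transmission $\kappa$} is a fixed connected graph with two distinct vertices $a,b$ and weights $w\gtrsim1$ depending on $\delta$, such that for some $c>0$:
\begin{itemize}
\item[(B1)] $L(w)$ has exactly one eigenvalue smaller than $1$;
\item[(B2)] $\Gamma(w',s)$ exists and $\Gamma_{ab}(w',s)\ne0$ whenever $\|w'-w\|_\infty\le c\delta$ and $|s-1|\le c\delta$;
\item[(B3)] at $(w,1)$, the entries $\Gamma_{aa}$ and $\Gamma_{bb}$ have limits in $[0,\frac12]$, and $\Gamma_{ab}=O(\kappa)$.
\end{itemize}
\end{defn}

\begin{lem}\label{lem_chain}
Let $k\ge2$. From a block with $m$ vertices and transmission $\kappa$, one obtains positive weights on a fixed connected graph with $m(k-1)+2$ vertices such that
\[
 \lambda_{k+1}\to1,\qquad d_k\gtrsim\delta,\qquad g_k\lesssim\kappa^{k-1}\delta^{k-2}.
\]
If the matrix $\Gamma(w,1)$ of the block is bounded, then also $g_{k+1}\gtrsim1$.
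\end{lem}
\begin{proof}
Take $k-1$ copies of the block. Join the vertex $b$ of each copy to the vertex $a$ of the next by a bridge of weight $\delta$. Attach a new leaf to the first $a$ by an edge $e$, and another to the last $b$ by an edge $f$. For the moment let $w_e=w_f=0$.

By (B3), the bridges can be treated by a Neumann series which involves only the entries $\Gamma_{aa},\Gamma_{ab},\Gamma_{bb}$ and has ratio $O(\delta)$. So $M$ stays invertible as the bridge weights increase from $0$ to $\delta$. It thus has $k+1$ negative eigenvalues, one for each block and each leaf. Every term of the series that connects the two ends of the chain crosses all the blocks and all the bridges. Each leaf contributes $-1$ to the diagonal of $K=B^TM^{-1}B$. Hence $K_{11}$ and $K_{22}$ have limits in $[-1,-\frac12]$, and $K_{12}=O(\kappa^{k-1}\delta^{k-2})$.

Since $M$ and $K$ are invertible, so is $M_U$. By (S1), $H=K^{-1}$ is negative definite and $M_U$ has $k-1$ negative eigenvalues. Tuning makes $w_e,w_f\asymp1$, and by \eqref{tune} it gives $\lambda_k,\lambda_{k+1}=1+O(\kappa^{k-1}\delta^{k-2})$.

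Now change each weight by at most $c'\delta$, with $c'>0$ small, and suppose that $\lambda_k=\lambda_{k+1}=s$. Then $|s-1|\le c\delta$, and some eigenvector $\phi\ne0$ for $s$ vanishes at the first leaf. The equation at that leaf gives $\phi=0$ at the first $a$. On the first block, $\phi$ is therefore $\beta\,\Gamma\one_b$, where $\beta$ is the flux through the edge that leaves the block at $b$. As $\Gamma_{ab}\ne0$, we get $\beta=0$. So $\phi$ vanishes on this block and at the next vertex. Repeating the argument gives $\phi=0$, a contradiction. Hence $d_k\gtrsim\delta$.

Finally, if $\Gamma(w,1)$ is bounded, then before tuning $M^{-1}$ is bounded, and so is $M_U^{-1}=M^{-1}-M^{-1}BHB^TM^{-1}$. Tuning does not change $M_U$. By Cauchy interlacing, $\lambda_{k+2}-1$ is at least the smallest positive eigenvalue of $M_U$, which is $\gtrsim1$.
\end{proof}

\subsection{An example with an isolated pair: the grid block}

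\begin{lem}\label{lem_grid}
There is a block with $23$ vertices, transmission $\delta^2$ and bounded $\Gamma(w,1)$.
\end{lem}
\begin{proof}
Start from the square grid on $\{-1,0,1\}^2$, with $a=(1,0)$ and $b=(0,1)$. Its unweighted Laplacian $L_0$ has eigenvalues $0,1,1$, and all the others are at least $2$. The eigenspace of $1$ is spanned by the coordinate functions $\phi(p)=p_1$ and $\psi(p)=p_2$.

Place $m_p$ vertices at each position $p$, where $m_a=m_b=1$ and $m_p=3$ otherwise. Join all pairs of vertices at adjacent positions $p,p'$ by edges of weight $3/(m_pm_{p'})$, and call these weights $w^*$. On vectors that sum to zero at each position, $L(w^*)$ is multiplication by the degree in the grid, which is at least $2$. On the orthogonal complement, formed by the vectors $h$ that depend only on the position, the quadratic form of $M$ is
\[
 3\,h^T(L_0-I)h+2h_a^2+2h_b^2 .
\]
It is positive definite on $\{\sum_ph_p=0\}$ and negative on constants. So $M$ is invertible, with one negative eigenvalue. The same formula gives $M\phi=2\cdot\one_a$ and $M\psi=2\cdot\one_b$. Therefore, at $(w^*,1)$,
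\[
 \Gamma_{aa}=\Gamma_{bb}=\tfrac12,\qquad\Gamma_{ab}=0,\qquad\frac{\partial\Gamma_{ab}}{\partial w_l}=-\tfrac14\nabla_l\phi\,\nabla_l\psi=0\quad\text{for all } l .
\]

The rational function $\Gamma_{ab}(\cdot,1)$ is not identically zero, as one sees by giving small positive weights to a single path from $a$ to $b$ and zero weight to all other edges. Let $P$ be its lowest nonzero homogeneous Taylor term at $w^*$, which has degree at least $2$. Choose $\omega$ with $P(\omega)\ne0$, and put $w=w^*+\delta\omega$. Then (B1) and (B3) hold with $\kappa=\delta^2$. Property (B2) holds for small $c$, because $\Gamma(w',s)=s^{-1}\Gamma(w'/s,1)$ and $w'/s=w^*+\delta(\omega+O(c))$.
\end{proof}

\subsection{An example with clustered eigenvalues: the clique block}

The second block uses a single-pair matrix in the sense of Gantmacher and Krein \cite{GK}, that is, a full matrix with tridiagonal inverse.

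\begin{lem}\label{lem_clique}
For every integer $q\ge4$ there is a block with $2q$ vertices and transmission $\delta^{3-4/(q-1)}$.
\end{lem}
\begin{proof}
Let $A_0$ be the $q\times q$ matrix with entries $\min\{i,j\}-q-1<0$. We have $A_0=S\operatorname{diag}(-q,1,\dots,1)S^T$, where $S$ is the lower triangular matrix of ones. So $A_0$ has one negative eigenvalue, and its inverse is tridiagonal:
\[
 h^TA_0^{-1}h=-\frac{h_1^2}{q}+\sum_{i=2}^q(h_i-h_{i-1})^2 .
\]
Put $m_i=-(A_0\one)_i>0$ and $\eta=\delta^{(q-3)/(q-1)}$. Then $\delta\ll\eta\to0$ and $(\delta/\eta)^{q-2}=\delta\eta$.

Take the complete graph on $\{1,\dots,q\}$ with weights $-(A_0)_{ij}/\eta$, and add $\delta$ to the weight of the edge $l=\{1,q\}$. Attach to each vertex $i$ a leaf, by an edge of weight $p_i=1+\eta/(m_i-2\eta)$. This choice gives $1+p_i/(p_i-1)=m_i/\eta$. Let $a=1$ and $b=q$.

Let $(w',s)$ be as in (B2), with leaf weights $p_i'$. The part of $L(w')-sI$ indexed by the leaves is diagonal, with positive entries $p_i'-s\asymp\eta$. Eliminating it leaves the Laplacian of the complete graph minus $\operatorname{diag}\big(s+sp_i'/(p_i'-s)\big)$. This Schur complement equals $A/\eta$, where
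\[
 A=A_0+\delta\eta\,b_lb_l^T+\Xi+D,\qquad\Xi=O(c\delta\eta),\qquad D=O(c\delta/\eta)\ \text{ diagonal.}
\]
Since $A\to A_0$, property (B1) holds. On the complete graph $\Gamma=\eta A^{-1}$, so $\Gamma_{aa},\Gamma_{bb}\to0$.

Expand $(A^{-1})_{1q}$ in a Neumann series around $A_0$. Because $A_0^{-1}$ is tridiagonal, a term involving only the perturbation $D$ vanishes unless it contains at least $q-2$ factors $D$. These terms contribute $O(c\delta\eta)$. The first order term in $\delta\eta\,b_lb_l^T$ is $(1-1/q)\delta\eta$, the one in $\Xi$ is $O(c\delta\eta)$, and the remaining terms sum to $o(\delta\eta)$. Thus
\[
 \Gamma_{ab}(w',s)=\delta\eta^2\big(1-1/q+O(c)+o(1)\big).
\]
For small $c$ this proves (B2) and (B3), with $\kappa=\delta\eta^2=\delta^{3-4/(q-1)}$.
\end{proof}

\subsection{Sharpness of the exponents}

\begin{thm}\label{thm_sharp}
Let $k\ge2$.
\begin{enumerate}
\item On a connected graph with $23(k-1)+2$ vertices there are positive weights, depending on $\delta\to0$, with
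\[
 \lambda_{k+1}\to1,\qquad g_{k+1}\gtrsim1,\qquad d_k\gtrsim\delta,\qquad g_k\lesssim\delta^{3k-4}.
\]
Hence, for this $n$ and small $\beta$, the exponent in \eqref{main2} cannot be increased.
\item For every $q\ge4$, on a connected graph with $2q(k-1)+2$ vertices there are positive weights, depending on $\delta\to0$, with
\[
 \lambda_{k+1}\to1,\qquad d_k\gtrsim\delta,\qquad g_k\lesssim\delta^{\,4k-5-4(k-1)/(q-1)}.
\]
Hence \eqref{main1} with any exponent larger than $1/(4k-5)$ fails for some $n$, whatever the constant $C_n$.
\end{enumerate}
\end{thm}
\begin{proof}
Apply Lemma \ref{lem_chain} to the blocks of Lemmas \ref{lem_grid} and \ref{lem_clique}. For the last assertion, take $q$ large and then let $\delta\to0$.
\end{proof}

\begin{rem}
The same exponents are valid and sharp for two related distances. The distance of \cite{AEGL} is equivalent to $d_k$, because $\|\Delta\|_F\le\|L(\Delta)\|_F\le\sqrt n\,\|\Delta\|_F$. The distance without the non-negativity constraint, which is the one addressed by the rank-4 equation of \cite{GS}, is at most $d_k$. The lower bound of Lemma \ref{lem_chain} applies to it too, since its proof covers every change of the weights of size at most $c'\delta$.
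\end{rem}

\end{document}
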